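\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dir}{\mathrm{DIR}}
\newcommand{\ind}{\mathrm{IND}}
\newcommand{\tot}{\mathrm{TOT}}
\newcommand{\ev}{\mathrm{EV}}
\newcommand{\Op}{O_{\mathbb{P}}}

\title{\bf A short proof of asymptotic normality for treatment effect estimators under the heterogeneous additive treatment effect model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a randomized experiment on a network, outcomes may respond to the treatments of neighbors, so that treatment effect estimators are sums of dependent terms. Lu, Li and Liu (2024) proved that, under the heterogeneous additive treatment effect model, the Horvitz--Thompson estimators of the direct, indirect, and global effects are asymptotically normal even on dense networks. Their proof uses fourth-cumulant expansions and the limit theorems of de Jong and Koike. We give a short, self-contained proof whose only limit theorem is L\'evy's continuity theorem. Each estimator is a quadratic polynomial in the assignments, and its matrix is a product of two matrices with controlled operator norms. One identity for the characteristic function then gives normality. The proof needs fewer assumptions, yields a convergence rate, and also covers the eigenvector-adjusted estimators.
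\end{abstract}

\section{Introduction}

Experiments on networks aim to measure both the effect of a unit's own treatment and the effect of its neighbors' treatments. Hu, Li and Wager (2022) gave unbiased Horvitz--Thompson estimators of the direct, indirect, and global average treatment effects (DATE, IATE, and GATE) in Bernoulli trials. Lu, Li and Liu (2024), hereafter LLL, studied these estimators under the heterogeneous additive treatment effect (HATE) model of Sussman and Airoldi (2017). Their main result, Theorem 1 of that paper, is a design-based central limit theorem (CLT) that allows the average degree to grow almost as fast as the number of units.

The proof of that theorem is considerably harder than its statement suggests. It splits each estimator into a linear and a quadratic part. It expands their fourth cumulants into sums over configurations of indices, bounds those sums, and applies the theorem of de Jong (1990) to each part. The multivariate bound of Koike (2023) joins the two parts. Because that bound deteriorates when one part has a small variance, a subsequence argument is also needed. These steps are carried out once for the DATE and again for the IATE and GATE. We know of no other proof of the theorem, and the same two limit theorems are used in the recent work of Yu et al.\ (2026) on edge-level outcomes.

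This paper makes three contributions. First, we prove the theorem without cumulants, without separate limits for the two parts, and without citing any CLT. The three estimators have the common form $a^\top X+X^\top AX$, where $X$ is the standardized assignment vector and $A$ is a network matrix times a matrix of effects. The operator norm of a product is at most the product of the operator norms, and this replaces all the counting on the network. A direct calculation with the characteristic function then handles the whole polynomial at once.

Second, the proof shows that some hypotheses are unnecessary. The network density need not tend to zero, and two of the three Lindeberg-type conditions of LLL can be deleted. An example shows that the third cannot. We also obtain a rate in Wasserstein distance.

Third, the same calculation proves the CLT for the eigenvector-adjusted (EV-adjusted) estimators, Theorem 5 of LLL, again under fewer assumptions.

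The probabilistic ideas we use are classical, and we claim only their reduction to a short complete proof of these theorems. The leave-one-out argument is due to Stein (1972), and its form for characteristic functions to Tikhomirov (1980); Chen and R\"ollin (2010) describe such a coupling for quadratic forms. Eigenvalue conditions for quadratic forms appear in de Jong (1987). The closest arguments are those of Chatterjee (2008, Proposition 3.1) for quadratic forms in symmetric signs, and of Nourdin, Peccati and Reinert (2010, Proposition 5.1), who allow a linear term. In particular, the variable $U^\top D$ in our proof is the one that drives the discrete Malliavin--Stein method, which Krokowski, Reichenbachs and Th\"ale (2017) developed for asymmetric signs. Those papers first prove a normal approximation theorem for general functionals and then specialize it. Here the one-line identity \eqref{eq:key} takes the place of that theory.

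Several other results are related but do not contain the theorem. The CLT of Kelejian and Prucha (2001) for linear--quadratic forms requires bounded absolute row sums. Tian et al.\ (2026, Lemma S14) use a ratio of the same kind as our $\varepsilon$, for forms that are bilinear in two independent vectors. Park and Wager (2026) and Yu, Zhao and Liu (2026) allow nonadditive outcomes, but require the minimum or the maximum degree, respectively, to be comparable to the average degree.

Section~\ref{sec:frame} sets out the model, and Section~\ref{sec:est} puts the estimators in a common form. Section~\ref{sec:clt} states the CLT, Section~\ref{sec:ev} treats the EV-adjusted estimators, and Section~\ref{sec:con} concludes. Complete proofs follow in the Supplementary Material.

\section{Framework and notation}\label{sec:frame}

We work in the setting of LLL. There are $N$ units, with independent treatments $Z_i\sim\operatorname{Bernoulli}(r_1)$, where $r_1\in(0,1)$ is fixed and $r_0=1-r_1$. The observed network $E$ and the hidden network $\tilde E$ are $N\times N$ matrices with entries in $\{0,1\}$ and zero diagonals. They need not be symmetric, and they satisfy $\tilde E_{ij}\le E_{ij}$. The HATE model is
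\[
Y_i=\alpha_i+\theta_iZ_i+\sum_j\tilde\gamma_{ij}Z_j,\qquad \tilde\gamma_{ij}=\tilde E_{ij}\gamma_{ij}.
\]
The networks and parameters are nonrandom and may change with $N$. The DATE, IATE, and GATE are
\[
\tau_{\dir}=\frac1N\sum_i\theta_i,\qquad
\tau_{\ind}=\frac1N\sum_{i,j}\tilde\gamma_{ij},\qquad
\tau_{\tot}=\tau_{\dir}+\tau_{\ind}.
\]
Let $M_j=\sum_iE_{ij}$ be the observed in-degrees and $\rho_N=N^{-2}\sum_jM_j$ the density. Let $\tilde N_i=\sum_j\tilde E_{ij}$, and define the matrix $Q$ by $Q_{ij}=\tilde E_{ij}/\tilde N_i$, with $0/0=0$.

\medskip\noindent{\bf Notation.} For vectors, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. For matrices, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $x\lesssim y$ when $x\le cy$ for a constant $c$ depending only on $r_1$. The imaginary unit is $\ii$. Put
\[
s=(r_1r_0)^{1/2},\qquad X_j=(Z_j-r_1)/s,\qquad X=(X_1,\ldots,X_N)^\top.
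\]
The $X_j$ are independent, identically distributed, and bounded, with mean $0$ and variance $1$.

\section{Estimators of the average treatment effects}\label{sec:est}

For $\star\in\{\dir,\ind,\tot\}$, the Horvitz--Thompson estimator of $\tau_\star$ is
\[
\hat\tau_\star=\frac1N\sum_{i,j}(H_\star)_{ij}\,Y_i\Big(\frac{Z_j}{r_1}-\frac{1-Z_j}{r_0}\Big),
\qquad H_{\dir}=I,\quad H_{\ind}=E,\quad H_{\tot}=I+E.
\]
Assumptions \ref{a:1}--\ref{a:5} are numbered as in LLL, and each is implied by its counterpart there.

\begin{assumption}\label{a:1}
For a constant $C$ and all $i,j,N$, we have $|\alpha_i|\le C$, $|\theta_i|\le C$, and $\tilde N_i|\tilde\gamma_{ij}|\le C$.
\end{assumption}

\begin{assumption}\label{a:2}
$N\rho_N\ge C_+$ for a constant $C_+>0$.
\end{assumption}

\begin{assumption}\label{a:3}
(i) $\|E\|_{\op}=O(N\rho_N)$; (ii) $\|Q\|_{\op}=O(1)$.
\end{assumption}

Let $\mu=\E Y$ be the vector of mean outcomes. Collect the effects in the matrix $G=\diag(\theta)+\Gamma$, where $\Gamma=(\tilde\gamma_{ij})$.

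\begin{proposition}\label{p:form}
(i) For each $\star$, we have $\E\hat\tau_\star=\tau_\star$ and
\[
N\hat\tau_\star=a_\star^\top X+X^\top A_\star X,\qquad a_\star=s^{-1}H_\star^\top\mu,\qquad A_\star=H_\star^\top G.
\]
(ii) Under Assumptions \ref{a:1} and \ref{a:3}(ii), $\|\mu\|_\infty=O(1)$ and $\|G\|_{\op}=O(1)$.
\end{proposition}

LLL already observed that the estimators are polynomials of degree two. The use of Proposition~\ref{p:form} is that it keeps $A_\star$ in factored form, so that its entries never have to be estimated.

\section{Asymptotic normality}\label{sec:clt}

\subsection{A bound for quadratic polynomials}

\begin{proposition}\label{p:clt}
Let $a\in\mathbb R^N$ and $A\in\mathbb R^{N\times N}$, and suppose that $S=a^\top X+X^\top AX$ has variance $\sigma^2>0$. Put
\[
T=\frac{S-\E S}{\sigma},\qquad \varepsilon=\frac{\|a\|_\infty+\|A\|_{\op}}{\sigma}.
\]
Then $|\E e^{\ii tT}-e^{-t^2/2}|\lesssim\varepsilon\,(t^2+|t|^3)$ for all real $t$. In particular, $T\xrightarrow{d}\mathcal N(0,1)$ if $\varepsilon\to0$.
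\end{proposition}

Proposition~\ref{p:clt} involves only the total variance. It therefore applies whether the linear part dominates, the quadratic part dominates, or the two are comparable.

\subsection{Central limit theorem}

\begin{assumption}\label{a:4}
$\max_jM_j^2=o(N^3\rho_N^2)$.
\end{assumption}

\begin{assumption}\label{a:5}
The following sequences have positive lower limits:
\[
(i)\ N\Var(\hat\tau_{\dir});\qquad
(ii)\ \frac{\Var(\hat\tau_{\ind})}{N\rho_N^2};\qquad
(iii)\ \frac{\Var(\hat\tau_{\tot})}{N\rho_N^2}.
\]
\end{assumption}

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:1}--\ref{a:5},
\[
\frac{\hat\tau_\star-\tau_\star}{\Var(\hat\tau_\star)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \star\in\{\dir,\ind,\tot\}.
\]
Each estimator needs only its own part of Assumption \ref{a:5}. For the DATE, Assumptions \ref{a:1}, \ref{a:3}(ii), and \ref{a:5}(i) suffice.
\end{theorem}

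Theorem~\ref{t:main} contains Theorem 1 of LLL. Assumptions \ref{a:1} and \ref{a:3} are the same as theirs. Assumption~\ref{a:2} omits their condition $\rho_N=o(1)$. Assumption~\ref{a:4} omits their conditions on the out-degrees and on the column sums of $Q$. Their Assumption 5 places the lower bound on one of two nonnegative components of the variance, and so implies ours; see Remark~\ref{r:comp}.

\begin{remark}\label{r:sharp}
Since $M_j$ is the squared norm of a column of $E$, we have $M_j\le\min\{N,\|E\|_{\op}^2\}$. Hence Assumption~\ref{a:4} follows from Assumption~\ref{a:3}(i) whenever $N^{1/2}\rho_N$ tends to $0$ or to $\infty$. It cannot be dropped in general. Take $Y_i\equiv1$, $\tilde E=0$, and $d=\lfloor N^{1/2}\rfloor$. Let each unit $i$ point to $i+1,\ldots,i+d$ modulo $N$, and let every unit $i\ne1$ also point to unit $1$. Then $N\rho_N\sim d$, $\|E\|_{\op}\le d+N^{1/2}$, and
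\[
s\hat\tau_{\ind}=(1-N^{-1})X_1+\frac dN\sum_{j\ge2}X_j .
\]
All the other assumptions hold, but the limit is $X_1$ plus an independent standard normal variable, which is not normal.
\end{remark}

\section{Eigenvector-adjusted estimators}\label{sec:ev}

Building on Li and Wager (2022), LLL reduce the variance by regressing the outcomes on an intercept and a fixed number of leading eigenvectors of $EE^\top$. We allow any nonrandom regressors $W_i$ of fixed dimension, normalized so that $N^{-1}\sum_iW_iW_i^\top=I$. For $z\in\{0,1\}$, let $\hat\beta_z$ be a least squares coefficient of $Y_i$ on $W_i$ among the units with $Z_i=z$. Its oracle version is $\beta_z=N^{-1}\sum_iW_i\,\E(Y_i\mid Z_i=z)$. The fitted and oracle residuals are
\[
\hat e_i=Y_i-W_i^\top\hat\beta_{Z_i},\qquad e_i=Y_i-W_i^\top\beta_{Z_i}.
\]
Substituting $\hat e_i$ for $Y_i$ in $\hat\tau_{\ind}$ gives $\hat\tau^{\ev}_{\ind}$, and substituting $e_i$ gives $\tilde\tau^{\ev}_{\ind}$. Adding $\hat\tau_{\dir}$ to these gives $\hat\tau^{\ev}_{\tot}$ and $\tilde\tau^{\ev}_{\tot}$. Let $\bar e_z$ be the vector with entries $\E(e_i\mid Z_i=z)$, and put
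\[
\Delta_N=N^{-1}\max_z\|E^\top\bar e_z\|^2,\qquad \omega_N=(N\Delta_N+N^2\rho_N)^{1/2}.
\]

\begin{assumption}\label{a:6}
(i) $\liminf_N\Var(\tilde\tau_\star^{\ev})/(N^{-1}\Delta_N+\rho_N)>0$ for $\star\in\{\ind,\tot\}$;
(ii) $\max_z\|E^\top\bar e_z\|_\infty=o(\omega_N)$;
(iii) $\max_i\|W_i\|_\infty=O(1)$.
\end{assumption}

\begin{theorem}\label{t:ev}
Under Assumptions \ref{a:1}--\ref{a:3} and \ref{a:6}, if $\rho_N\to0$, then
\[
\frac{\hat\tau^{\ev}_\star-\tau_\star}{\Var(\tilde\tau^{\ev}_\star)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad\star\in\{\ind,\tot\}.
\]
\end{theorem}

The three parts of Assumption~\ref{a:6} follow from Assumptions 7, 8, and 9 of LLL, respectively. Thus Theorem~\ref{t:ev} contains their Theorem 5, and it shows that their Assumptions 4 and 6 can be omitted there.

\section{Conclusion}\label{sec:con}

Under the HATE model, asymptotic normality follows from comparing two numbers with the standard deviation: the largest linear coefficient and the operator norm of the quadratic coefficients. Both are read directly from the assumptions, for the unadjusted and the adjusted estimators alike. We have not revisited the variance estimators of LLL. It would be useful to know whether an equally short argument applies to nonadditive outcomes, for which the estimators are no longer quadratic.

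\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36, 1584--1610.
\item Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item Chen, L. H. Y. and R\"ollin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.
\item de Jong, P. (1990). A central limit theorem for generalized multilinear forms. \emph{J. Multivariate Anal.} 34, 275--289.
\item Hu, Y., Li, S. and Wager, S. (2022). Average direct and indirect causal effects under interference. \emph{Biometrika} 109, 1165--1172.
\item Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran $I$ test statistic with applications. \emph{J. Econometrics} 104, 219--257.
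\item Koike, Y. (2023). High-dimensional central limit theorems for homogeneous sums. \emph{J. Theoret. Probab.} 36, 1--45.
\item Krokowski, K., Reichenbachs, A. and Th\"ale, C. (2017). Discrete Malliavin--Stein method: Berry--Esseen bounds for random graphs and percolation. \emph{Ann. Probab.} 45, 1071--1109.
\item Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. \emph{Ann. Statist.} 50, 2334--2358.
\item Lu, X., Li, H. and Liu, H. (2024). Estimation and inference of average treatment effects under heterogeneous additive treatment effect model. arXiv:2408.17205, version of August 2024.
\item Nourdin, I., Peccati, G. and Reinert, G. (2010). Stein's method and stochastic analysis of Rademacher functionals. \emph{Electron. J. Probab.} 15, 1703--1742.
\item Park, B. and Wager, S. (2026). Treatment effect estimation under convergent network interference. arXiv:2603.25032.
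\item Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2, 583--602.
\item Sussman, D. L. and Airoldi, E. M. (2017). Elements of estimation theory for causal effects in the presence of network interference. arXiv:1702.03578.
\item Tian, P., Liu, J., Shi, L. and Ding, P. (2026). Causal inference in two-sided randomization designs: factorial regression, two-way clustering, and covariate adjustment. arXiv:2609.22761.
\item Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.
\item Yu, H., Li, Y., Deng, L., Wang, Y., Lu, X. and Liu, H. (2026). Design-based edge-level causal inference with machine learning assisted covariate adjustment. arXiv:2606.00965.
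\item Yu, H., Zhao, A. and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.
\end{list}

\newpage
\appendix
\centerline{\Large\bf SUPPLEMENTARY MATERIAL}
\bigskip

Sections~\ref{sec:A} and \ref{sec:B} together are the entire proof of Theorem~\ref{t:main}. Section~\ref{sec:C} proves Theorem~\ref{t:ev}. Section~\ref{sec:D} identifies the variance components of LLL and gives the convergence rate.

\section{Mean and variance}\label{sec:A}

\subsection{A preliminary lemma}

\begin{lemma}\label{l:var}
Let $S=a^\top X+X^\top AX$. Put $\kappa=(r_0-r_1)/s$ and $b_j=a_j+\kappa A_{jj}$, and let $B$ be $(A+A^\top)/2$ with its diagonal set to zero. Then $\E S=\tr A$, and
\[
S-\E S=b^\top X+X^\top BX,\qquad
\Var(S)=\|b\|^2+2\|B\|_F^2\lesssim\|a\|^2+\|A\|_F^2 .
\]
\end{lemma}

\begin{proof}
Since $Z_j^2=Z_j$, we have $X_j^2=1+\kappa X_j$. Substitute this into $S$, and note that the variables $X_j$ and $X_jX_k$ ($j<k$) are centered and orthonormal.
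\end{proof}

\subsection{Proof of Proposition~\ref{p:form}}

\begin{proof}
(i) We have $Z_j/r_1-(1-Z_j)/r_0=X_j/s$ and $Y=\mu+sGX$. Hence
\[
N\hat\tau_\star=s^{-1}X^\top H_\star^\top(\mu+sGX)=a_\star^\top X+X^\top A_\star X .
\]
Its mean is $\tr(H_\star^\top G)=N\tau_\star$, because $\tr G=\sum_i\theta_i$ and $\tr(E^\top G)=\sum_{i,j}E_{ij}G_{ij}=\sum_{i,j}\tilde\gamma_{ij}$.

(ii) Assumption~\ref{a:1} gives $|\tilde\gamma_{ij}|\le CQ_{ij}$. The rows of $Q$ sum to at most $1$, so $\|\mu\|_\infty\le3C$. Also $|x^\top\Gamma y|\le C\sum_{i,j}|x_i|Q_{ij}|y_j|\le C\|Q\|_{\op}\|x\|\|y\|$, so $\|G\|_{\op}\le C+C\|Q\|_{\op}$.
\end{proof}

\section{Proof of asymptotic normality}\label{sec:B}

\subsection{Proof of Proposition~\ref{p:clt}}

\begin{proof}
Rescale so that $\sigma=1$. By Lemma~\ref{l:var} and $|A_{jj}|\le\|A\|_{\op}$,
\[
T=b^\top X+X^\top BX,\qquad \|b\|^2+2\|B\|_F^2=1,\qquad \|b\|_\infty+\|B\|_{\op}\lesssim\varepsilon .
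\]
Put $U=b+BX$ and $D=b+2BX$, so that $T=\sum_jX_jU_j$. Since $B$ is symmetric with zero diagonal, none of $U_j$, $D_j$, and $T_j:=T-X_jD_j$ involves $X_j$.

{\bf Step 1.} We integrate out one assignment at a time. Let $\psi(y)=\E\{(X_1-\ii y)e^{\ii yX_1}\}$. As $\E X_1=0$ and $\E X_1^2=1$,
\[
|\psi(y)|=\big|\E\{X_1(e^{\ii yX_1}-1-\ii yX_1)\}-\ii y\,\E(e^{\ii yX_1}-1)\big|\lesssim y^2 .
\]
Write $T-\ii t\,U^\top D=\sum_jU_j(X_j-\ii tD_j)$. Taking the expectation over $X_j$ first in the $j$th term gives
\begin{equation}\label{eq:key}
\E\big\{(T-\ii t\,U^\top D)\,e^{\ii tT}\big\}=\sum_j\E\big\{U_j\,e^{\ii tT_j}\,\psi(tD_j)\big\}.
\end{equation}

{\bf Step 2.} We show that the right side of \eqref{eq:key} has modulus $\lesssim\varepsilon t^2$. Let $v_j=\E D_j^2=b_j^2+4\sum_kB_{jk}^2$. Every row of $B$ has norm at most $\|B\|_{\op}$, so $v_j\lesssim\varepsilon^2$. Also $\sum_jv_j\le2$ and $\E U_j^2\le v_j$. Expanding the fourth power gives $\E(c^\top X)^4\le(3+\E X_1^4)\|c\|^4$ for any vector $c$, so $\E D_j^4\lesssim v_j^2$. By the Cauchy--Schwarz inequality,
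\[
\sum_j\E\big(|U_j|D_j^2\big)\lesssim\sum_jv_j^{3/2}\lesssim\varepsilon .
\]

{\bf Step 3.} We show that $\E|U^\top D-1|\lesssim\varepsilon$. Apply Lemma~\ref{l:var} to
\[
U^\top D=\|b\|^2+3(Bb)^\top X+2X^\top B^2X .
\]
The mean is $\|b\|^2+2\|B\|_F^2=1$, and
\[
\Var(U^\top D)\lesssim\|Bb\|^2+\|B^2\|_F^2\le\|B\|_{\op}^2\big(\|b\|^2+\|B\|_F^2\big)\lesssim\varepsilon^2 .
\]

Now let $\phi(t)=\E e^{\ii tT}$. The three steps give
\[
|\phi'(t)+t\phi(t)|=\big|\E\{(T-\ii t)e^{\ii tT}\}\big|\lesssim\varepsilon\,(|t|+t^2).
\]
The stated bound follows from $\phi(t)-e^{-t^2/2}=\int_0^te^{(y^2-t^2)/2}\{\phi'(y)+y\phi(y)\}\,dy$. L\'evy's continuity theorem gives the convergence in distribution.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

\begin{proof}
Apply Proposition~\ref{p:clt} to $S=N\hat\tau_\star$. By Proposition~\ref{p:form}, $\E S=N\tau_\star$ and
\[
\|a_\star\|_\infty+\|A_\star\|_{\op}=O\Big(\max_j\sum_i(H_\star)_{ij}+\|H_\star\|_{\op}\Big).
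\]
For the DATE the right side is $O(1)$, so Assumption~\ref{a:5}(i) gives $\varepsilon=O(N^{-1/2})$. For the IATE and GATE, Assumptions \ref{a:3}(i) and \ref{a:5} give
\[
\varepsilon=O\Big(\frac{1+\max_jM_j+N\rho_N}{N^{3/2}\rho_N}\Big)=O\Big(\frac{\max_jM_j}{N^{3/2}\rho_N}\Big),
\]
where we used $\max_jM_j\ge N\rho_N\ge C_+$. This tends to zero by Assumption~\ref{a:4}.
\end{proof}

\section{Proof for the eigenvector-adjusted estimators}\label{sec:C}

\begin{proof}[Proof of Theorem~\ref{t:ev}]
By Assumption~\ref{a:6}(i), the standard deviation of $N\tilde\tau_\star^{\ev}$ is eventually at least a positive constant times $\omega_N$. Moreover, $C_+\le N\rho_N\le\rho_N^{1/2}\omega_N$, so both $1$ and $N\rho_N$ are $o(\omega_N)$.

{\bf Step 1.} We treat the oracle estimators. The $Y_i$ and $W_i$ are uniformly bounded, and hence so are the $W_i^\top\beta_z$ and the $e_i$. Thus $e=\mu'+sG'X$, where $\mu'=r_1\bar e_1+r_0\bar e_0$ has bounded entries and $G'-G$ is diagonal with bounded entries. As in Proposition~\ref{p:form},
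\[
N\tilde\tau^{\ev}_{\ind}=a^\top X+X^\top AX,\qquad a=s^{-1}E^\top\mu',\qquad A=E^\top G'.
\]
The mean is $\tr(E^\top G')=N\tau_{\ind}$, because $E$ has zero diagonal. Assumption~\ref{a:6}(ii) gives $\|a\|_\infty=o(\omega_N)$, and $\|A\|_{\op}=O(N\rho_N)=o(\omega_N)$. Adding $N\hat\tau_{\dir}$ changes these norms by $O(1)$. Proposition~\ref{p:clt} therefore proves the theorem with $\tilde\tau^{\ev}_\star$ in place of $\hat\tau^{\ev}_\star$.

{\bf Step 2.} We show that estimating $\beta_z$ has a negligible effect. Call a random vector $u+LX$ in $\mathbb R^N$ \emph{regular} if $u$ and $L$ are nonrandom, $\|u\|^2=O(N)$, and $\|L\|_{\op}=O(1)$. For two regular vectors, Lemma~\ref{l:var} gives
\[
\Var\{(u+LX)^\top(u'+L'X)\}\lesssim\|L^\top u'+L'^\top u\|^2+\|L^\top L'\|_F^2=O(N).
\]
Let $w_{zk}$ be the vector with entries $1\{Z_i=z\}W_{ik}$. The vectors $w_{zk}$, $e$, and $(N\rho_N)^{-1}EX$ are regular. By Chebyshev's inequality,
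\begin{gather*}
w_{zk}^\top w_{zl}=Nr_z1\{k=l\}+\Op(N^{1/2}),\\
w_{zk}^\top e=\Op(N^{1/2}),\qquad w_{zk}^\top EX=\Op(N^{3/2}\rho_N).
\end{gather*}
Here the last two inner products have mean zero, by the definition of $\beta_z$ and by $E_{ii}=0$, respectively. The normal equations read $\sum_l(w_{zk}^\top w_{zl})(\hat\beta_{zl}-\beta_{zl})=w_{zk}^\top e$ and have fixed dimension, so $\hat\beta_z-\beta_z=\Op(N^{-1/2})$. Since $e-\hat e=\sum_{z,k}(\hat\beta_{zk}-\beta_{zk})w_{zk}$,
\[
N(\tilde\tau_\star^{\ev}-\hat\tau_\star^{\ev})
=s^{-1}\sum_{z,k}(\hat\beta_{zk}-\beta_{zk})\,w_{zk}^\top EX=\Op(N\rho_N)=o_{\mathbb P}(\omega_N).
\]
Slutsky's theorem completes the proof.
\end{proof}

\section{Variance components and convergence rate}\label{sec:D}

\begin{remark}\label{r:comp}
We have $\E(Y_i\mid Z_j=z)=\mu_i+(z-r_1)G_{ij}$. Hence, for $S=N\hat\tau_\star$, the two terms of the variance in Lemma~\ref{l:var} are
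\begin{align*}
\|b\|^2&=\frac1{r_1r_0}\sum_j\Big[\sum_i(H_\star)_{ij}\big\{r_0\E(Y_i\mid Z_j=1)+r_1\E(Y_i\mid Z_j=0)\big\}\Big]^2,\\
2\|B\|_F^2&=\sum_{i\ne j}\big\{(A_\star)_{ij}^2+(A_\star)_{ij}(A_\star)_{ji}\big\}.
\end{align*}
Condition also on $Z_i$ in the first line, and use $(E^\top G)_{ji}=E_{ij}\theta_i+\sum_kE_{kj}\tilde\gamma_{ki}$ in the second. The results are the expressions that define $N^2\sigma_{\star,1}^2$ and $N^2\sigma_{\star,2}^2$ in LLL. So the two components in their Assumption 5 are nonnegative and sum to $\Var(\hat\tau_\star)$. Replacing $Y$ by $e$ in the indirect term gives the same conclusion for their Assumption 7.
\end{remark}

\begin{remark}\label{r:rate}
In Proposition~\ref{p:clt}, the Wasserstein distance from $T$ to $\xi\sim\mathcal N(0,1)$ is $\lesssim\varepsilon$. For a $1$-Lipschitz function $h$, the equation $f'(x)-xf(x)=h(x)-\E h(\xi)$ has a solution whose derivative is bounded by $1$ and is $2$-Lipschitz (Chen, Goldstein and Shao, 2011, Lemma 2.4). Taylor's formula gives $|\E\{X_1f(x+yX_1)-yf'(x+yX_1)\}|\lesssim y^2$. Use this in Step 1 of the proof of Proposition~\ref{p:clt}, with $x=T_j$ and $y=D_j$. Steps 2 and 3 then give
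\[
|\E h(T)-\E h(\xi)|\lesssim\sum_j\E(|U_j|D_j^2)+\E|U^\top D-1|\lesssim\varepsilon .
\]
The rate in Theorem~\ref{t:main} is therefore $O(N^{-1/2})$ for the DATE and $O\{\max_jM_j/(N^{3/2}\rho_N)\}$ for the IATE and GATE.
\end{remark}

\end{document}
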